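# Offline Constrained Reinforcement Learning with Linear Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider discounted offline constrained reinforcement learning (RL) when only the *advantages* of policies are linear in known $d$-dimensional features. Transitions, rewards, value functions and density ratios are not otherwise modeled, and part of the state may be hidden. Given episodes of a known behavior policy, a polynomial-time primal-dual algorithm finds an $\epsilon$-optimal policy that meets $I$ constraints within $\epsilon$, using
$$\widetilde{\mathcal O}\big((d+\log(I+1))\,C\,(H^2\epsilon^{-2}+H^3\epsilon^{-1})\big)$$
episodes. Here $H$ is the effective horizon and $C$ measures the coverage of a single policy. The algorithm needs neither the value of $C$ nor Slater's condition. A lower bound of $\Omega(dCH^2\epsilon^{-2})$ shows that the leading term is minimax optimal up to logarithms. We also show that the task is impossible without episodes or without knowledge of the behavior policy.

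## 1 Introduction

Offline constrained RL seeks a policy that earns high reward and respects safety constraints, using logged data alone. A useful algorithm must handle a large state space, run in polynomial time, and work when the data covers just one good policy. Hong and Tewari [1] pursue these goals with a primal-dual algorithm for linear MDPs.

The linear MDP assumption requires the features to describe the whole environment, including what the agent cannot influence. In a health intervention, the effect of a message may depend on a few covariates while the patient's baseline condition is complicated and partly unobserved. The algorithm of [1] suggests that modeling this baseline may be unnecessary: its softmax policy update is unchanged when any function of the state is added to the action values. We therefore ask whether it suffices to model *differences between actions*.

The answer is yes, even though the value functions may then be impossible to learn. Our results are:

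- a polynomial-time algorithm under linear advantages and single-policy coverage (Theorem 7);
- polynomial sample complexity when only a mean feature vector is covered (Theorem 8);
- a matching lower bound (Theorem 9), and the necessity of our two requirements on the data (Proposition 10).

**Table 1: Guarantees with $\epsilon^{-2}$ sample dependence.** The third and fourth rows are finite-horizon results.

| Linear object | Work | Partial coverage | Polynomial time | Constraints | Data |
|---|---|---|---|---|---|
| MDP | [1] | Yes | Yes | Yes | transitions |
| MDP | [3] | Yes | Yes | No | transitions |
| Every $Q^\pi$ | [6] | No | No | No | episodes |
| Every $Q^\pi$ | [7] | No | Yes | No | episodes |
| Advantages only | This paper | Yes | Yes | Yes | episodes, known behavior policy |

### 1.1 Related Work

**Offline RL with linear MDPs.** The primal-dual approach of Gabbianelli et al. [2] was developed in [1] and by Neu and Okolo [3]. Ko et al. [4] treat constraints with general function classes that realize action values and a density ratio. We borrow pointwise penalties from [14], and the pessimistic critic of [15] for Theorem 8. Suppressing very uncertain actions to keep estimates bounded is related to feature contraction [16].

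**RL with linear action values.** Weisz et al. [5] show that if every $Q^\pi$ is linear, the MDP becomes nearly linear once states where actions hardly matter are skipped. Lemma 1 is an analogue for advantages and stationary policies. Tkachuk et al. [6] use this idea offline. Closest to our work, Zheng [7] obtains polynomial time by using pointwise confidence bounds to keep regression targets realizable, falling back on the behavior policy at uncertain states. Our policy player enforces a similar invariant. Both [6] and [7] need linear values and coverage of all policies, and neither treats constraints.

**Learning action contrasts.** Modeling only contrasts goes back to A-learning and G-estimation [8, 9], and our critic solves a penalized equation of that type. Action centering appears in bandits [10]. Regressing returns on summed centered features is the episodic natural actor-critic of Peters and Schaal [11]. Recent contrast estimators include [12, 13]. To our knowledge, this literature has no policy optimization bound that is polynomial in the horizon under partial coverage and uses no model of values or density ratios.

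## 2 Preliminaries

**Notations.** We write $\|v\|_M^2=v^\top Mv$, $\|v\|$ for the Euclidean norm, and $M^\dagger$ for the pseudoinverse. For weights $p(a|x)$, let $g(x,p)=\sum_a p(a|x)g(x,a)$, with $0\cdot\infty=0$.

A constrained MDP has finite states $\mathcal S$, a set of $A$ actions, an initial distribution, a kernel $P$, rewards $r_0,\dots,r_I$ with values in $[0,1]$, and a discount $\gamma$. Put $H=1/(1-\gamma)$. The kernel, rewards and initial distribution are unknown.

In state $s$ the learner sees a *context* $x=x(s)\in\mathcal X:=x(\mathcal S)$. Full observation is the case $x=s$. A *context policy* is a stationary policy $\pi(a|x)$.

A *signal* is any real function $f(s,a)$. Its discounted value functions are $Q_f^\pi$ and $V_f^\pi$, abbreviated $Q_i^\pi,V_i^\pi$ when $f=r_i$. Define
$$\mu^\pi(f)=(1-\gamma)\,\mathbb E^\pi\sum_{t\ge0}\gamma^tf(s_t,a_t),\qquad J_i(\pi)=\mu^\pi(r_i).$$
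The goal is to maximize $J_0$ subject to $J_i\ge\tau_i$ for $i=1,\dots,I$, where $\tau_i\in[0,1]$. Throughout, $\pi^*$ is any policy meeting the constraints, such as an optimal one, and $\mu^*=\mu^{\pi^*}$. It may use the history and the hidden state.

### 2.1 Linear Advantages

**Assumption 1 (Linear advantages).** A map $\varphi(x,a)\in\mathbb R^d$ is known. For every context policy $\pi$ and every $i$ there is $\theta_i^\pi$ such that, for all $s,a,a'$,
$$Q_i^\pi(s,a)-Q_i^\pi(s,a')=\langle\varphi(x,a)-\varphi(x,a'),\theta_i^\pi\rangle .$$

This holds in linear MDPs and whenever all action values are linear. It also holds in the following two models.

1. *Arbitrary uncontrolled dynamics.* Here $x=s$, $P(\cdot|s,a)=P_0(\cdot|s)+\langle\varphi(s,a),\psi(\cdot)\rangle$ and $r_i=c_i(s)+\langle\varphi,\theta_i\rangle$. The kernel $P_0$ and the functions $c_i$ are arbitrary.
2. *Hidden shocks.* Here $s=(x,u)$, where $u$ is any unobserved Markov chain. The next context has law $\langle\varphi(x,a),\psi(\cdot)\rangle+m_u(\cdot)$, and $r_i=c_i(u)+\langle\varphi,\theta_i\rangle$. Bellman operators of context policies preserve the form $V_1(x)+V_2(u)$, which gives the assumption. The observed process need not be Markov.

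### 2.2 Offline Learning and Data Coverage

The data consists of independent episodes of a known context policy $\beta$, recording contexts, actions and rewards. An episode contains the steps $0\le t<N$, where $N$ is independent of the trajectory and $\Pr(N>t)=\gamma^t$. Define
$$\phi(x,a)=\varphi(x,a)-\varphi(x,\beta),\qquad \Lambda=\mu^\beta(\phi\phi^\top).$$
Assumption 1 then says that $Q_i^\pi(s,a)-Q_i^\pi(s,\beta)=\langle\phi(x,a),\theta_i^\pi\rangle$.

We take the features to be given in coordinates where
$$\|\phi(x,a)\|\le1,\qquad \|\theta\|\le\sqrt d\,\max_{x,a}|\langle\phi(x,a),\theta\rangle|\quad\text{for all }\theta. \tag{1}$$
Such coordinates always exist on the span of the centered features, by John's theorem.

**Assumption 2 (Single-policy coverage).** Under $\mu^*$, $\phi\in\mathrm{Col}(\Lambda)$ almost surely, and $\mu^*(\|\phi\|^2_{\Lambda^\dagger})\le C$ for some $C\ge1$.

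Concentrability, meaning $\mu^*\le C^*\mu^\beta$, implies this with $C=dC^*$.

## 3 Algorithm Design

Write $Q_f,V_f$ for the value functions of $\beta$. Call a signal $f$ *linear* if $Q_f-V_f=\langle\phi,\theta_f\rangle$ for some $\theta_f$, which is then unique. Linear signals form a vector space containing every $r_i$.

For linear $f$ and any policy $\pi$, telescoping $V_f$ along a trajectory of $\pi$ gives $\mu^\pi(f)-\mu^\beta(f)=\mu^\pi(\langle\phi,\theta_f\rangle)$. When $f=r_i+g$, this reads
$$J_i(\pi)-\mu^\beta(f)=\mu^\pi\big(\langle\phi,\theta_f\rangle-g\big). \tag{2}$$
We will choose $g(x)$ to underestimate the gain from playing $\pi$ in place of $\beta$ at $x$. Then $\mu^\beta(f)$, an average under the behavior policy, is a lower bound on $J_i(\pi)$. The obstacle is that Assumption 1 does not make $r_i+g$ linear for every $g$.

### 3.1 Analysis

Let $U$ be the span of all the vectors $\theta_i^\pi$. Call $x$ *inert* if $\phi(x,a)\perp U$ for all $a$. The learner knows neither $U$ nor which contexts are inert.

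**Lemma 1.** If $g:\mathcal X\to\mathbb R$ vanishes at inert contexts, then $g$ is linear and $\theta_g\in U$.

*Proof.* It suffices to treat the indicator $1_x$ of a non-inert context. Choose $i,a,\pi'$ with $\langle\phi(x,a),\theta_i^{\pi'}\rangle\ne0$, and set $\pi_u=(1-u)\beta+u\pi'$. The function
$$u\mapsto\langle\phi(x,a),\theta_i^{\pi_u}\rangle=Q_i^{\pi_u}(s,a)-Q_i^{\pi_u}(s,\beta)$$
is rational on $[0,1]$ and nonzero at $1$. Hence it is nonzero for all small $u>0$.

For such $u$, the vector $\langle\phi(x,\cdot),\theta_i^{\pi_u}\rangle$ is nonzero and has $\beta$-mean zero, so it is not constant. Thus some action $a'$ has
$$c:=\langle\phi(x,a')-\phi(x,\pi_u),\theta_i^{\pi_u}\rangle\neq0.$$
Let $\tilde\pi$ equal $\pi_u$, except that at $x$ it switches to $a'$ with probability $h$. The performance difference identity gives
$$Q_i^{\tilde\pi}-Q_i^{\pi_u}=hc\,(Q^{\tilde\pi}_{1_x}-1_x).$$
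Subtracting $\beta$-averages over the action,
$$Q^{\tilde\pi}_{1_x}-Q^{\tilde\pi}_{1_x}(\cdot,\beta)=\big\langle\phi,(\theta_i^{\tilde\pi}-\theta_i^{\pi_u})/(hc)\big\rangle .$$
The right side lies in the closed subspace $\{\langle\phi,\theta\rangle:\theta\in U\}$. As $h,u\to0$ we have $\tilde\pi\to\beta$, and the left side tends to $Q_{1_x}-V_{1_x}$. ∎

The parameter $\theta_f$ can be estimated without estimating $V_f$. For an episode, let
$$Z=\sum_{t<N}\phi(x_t,a_t),\qquad F(f)=\sum_{t<N}f(s_t,a_t).$$

**Lemma 2.** We have $\mathbb E[ZZ^\top]=H\Lambda$ and $\mathbb EF(f)=H\mu^\beta(f)$. If $f$ is linear, then $\mathbb E[Z(F(f)-\langle Z,\theta_f\rangle)]=0$.

*Proof.* The vectors $\phi_t=\phi(x_t,a_t)$ have mean zero given $s_t$ and the past. Together with $\Pr(N>t)=\gamma^t$, this gives the first two identities and
$$\mathbb E[ZF(f)]=\sum_{u\ge t\ge 0}\gamma^u\,\mathbb E[\phi_tf(s_u,a_u)]=\sum_t\gamma^t\,\mathbb E[\phi_t(Q_f-V_f)(s_t,a_t)]=H\Lambda\theta_f.\qquad∎$$

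Let $T$ be the number of iterations and $\delta$ the failure probability. For large enough absolute constants $c_0,c_1$, set $\bar d=d+\log(I+1)$ and
$$\iota=c_0\log(2ndHT/\delta),\quad L=\lceil H\iota\rceil,\quad\rho=80L\iota^2,\quad\kappa=c_1\sqrt{\bar dH\iota^3}.$$
Put $M=nH\Lambda+\rho\,\mathrm{Id}$. From $n$ episodes, form
$$\widehat M=\sum_{k}Z_kZ_k^\top+\rho\,\mathrm{Id},\qquad\hat\theta(f)=\widehat M^{-1}\sum_kZ_kF_k(f),\qquad\hat\mu(f)=\frac1{nH}\sum_kF_k(f).$$

### 3.2 Bounding Regret of $\pi$-player

To use Lemma 1, our policies must agree with $\beta$ *exactly* at inert contexts. We therefore parameterize policies by their deviations from $\beta$. Given $p(\cdot|x)\ge0$ of total mass at most one, the policy $\pi_p$ plays $a$ with probability $p(a|x)$ and follows $\beta$ with the remaining probability. Thus $\phi(x,\pi_p)=\phi(x,p)$.

For a set $B$ of actions, let $\sigma_B(q)$ maximize $\langle p,q\rangle-\Omega(p)$ over such vectors supported on $B$. Here $\Omega$ is a shifted entropy, as in [17]:
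$$\Omega(p)=\sum_a\big[(p_a+1/A)\log(1+Ap_a)-p_a\big].$$
Explicitly, $\sigma_B(q)_a=(e^{q_a-\nu}-1)_+/A$ on $B$, with the least $\nu\ge0$ making the total at most one.

We use the standard bound for follow-the-regularized-leader [18, Theorem 2.11]. Suppose the regularizer has range $D$ and is $s$-strongly convex in $\ell_1$, the gain vectors have entries bounded by $G$, and the step size is $\alpha$. Then the regret is at most $D/\alpha+\alpha TG^2/s$.

**Lemma 3.**

(a) If $q\le0$ on $B$, then $\sigma_B(q)=0$.

(b) $\|\sigma_B(q)-\sigma_B(q')\|_1\le2\|q-q'\|_\infty$.

(c) Let $|q_t|\le16H$ on $B$, $\alpha=\sqrt{\log(A+1)/T}/(16H)$ and $p_t=\sigma_B(\alpha\sum_{u<t}q_u)$. Then every feasible $p$ satisfies
$$\frac1T\sum_t\langle p-p_t,q_t\rangle\le64H\sqrt{\log(A+1)/T}.$$

*Proof.* We have $\partial_a\Omega=\log(1+Ap_a)$, so $\Omega$ has its unique minimum at $0$. This proves (a). By Cauchy–Schwarz, $\sum_av_a^2/(p_a+1/A)\ge\|v\|_1^2/2$, so $\Omega$ is $\frac12$-strongly convex. This proves (b). It also proves (c), since $0\le\Omega\le2\log(A+1)$. ∎

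Given a penalty $b(x,a)\in[0,\infty]$, let $B(x)=\{a:b(x,a)\le1\}$ and
$$p_{z,m}(\cdot|x)=\sigma_{B(x)}\big(\alpha\langle\phi(x,\cdot),z\rangle-\alpha m\,b(x,\cdot)\big).$$
Let $\Pi$ consist of these maps for $0\le m<T$ and $\|z\|\le D_\pi:=14\sqrt{nd}\,LHT$.

### 3.3 Bounding Error of $\zeta$-player

Let $\mathcal F$ be the set of linear signals with $\|Q_f\|_\infty\le1$ that have the form
$$f=c\,(r_i-b(\cdot,p))+\langle\phi(\cdot,p),\zeta\rangle, \tag{3}$$
where $c\in[0,1]$, $p\in\Pi$ and $\|\zeta\|\le D_\pi$. The next lemma is proved in Appendix A.

**Lemma 4.** Fix $b$ and $\alpha\le1$ independently of the $n$ episodes. With probability at least $1-\delta/2$, all episodes have length at most $L$, $\frac12M\preceq\widehat M\preceq2M$, and every $f\in\mathcal F$ satisfies
$$\|\hat\theta(f)-\theta_f\|_M\le\kappa,\qquad|\hat\mu(f)-\mu^\beta(f)|\le\kappa/(H\sqrt n).$$

We use two batches of $n$ episodes. The first gives a matrix $\widehat M_0$ and the penalty
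$$b(x,a)=10H\kappa\,\|\phi(x,a)\|_{\widehat M_0^{-1}}.$$
The second gives $\hat\theta$ and $\hat\mu$. Let $\mathcal E$ be the event that the matrix bound holds for the first batch and all of Lemma 4 holds for the second. Then $\Pr(\mathcal E)\ge1-\delta$, and on $\mathcal E$,
$$7H\kappa\|\phi\|_{M^{-1}}\le b\le15H\kappa\|\phi\|_{M^{-1}}. \tag{4}$$

For each $i$, the $\zeta$-player solves the $d\times d$ linear system
$$\zeta=\hat\theta(f_{i,p,\zeta}),\qquad f_{i,p,\zeta}:=r_i+\langle\phi(\cdot,p),\zeta\rangle-b(\cdot,p). \tag{5}$$
Put $\epsilon_0=7\kappa/\sqrt n$.

**Lemma 5.** On $\mathcal E$, suppose $p\in\Pi$ vanishes at inert contexts. Then (5) has a unique solution $\zeta$, and $\|\zeta\|\le D_\pi/T$. The signal $f=f_{i,p,\zeta}$ is linear, $\theta_f\in U$, and
$$\|Q_f\|_\infty\le7H,\qquad|\langle\phi,\zeta-\theta_f\rangle|\le b,\qquad|\hat\mu(f)-\mu^\beta(f)|\le\epsilon_0 .$$

*Proof.* Let $f$ have the form (3) with $c\in\{0,1\}$ and any $\zeta$ satisfying $\zeta=\hat\theta(f)$. By Lemma 1, $f$ is linear with $\theta_f\in U$. Put $K=\|Q_f\|_\infty$. Since $\|f\|_\infty\le2K$,
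$$\|\zeta\|\le\|\zeta\|_{\widehat M}\le\Big(\sum_kF_k(f)^2\Big)^{1/2}\le2\sqrt n\,LK.$$
So $f/K'\in\mathcal F$ for every positive $K'\ge\max(K,c)$. Lemma 4 and (4) give
$$|\langle\phi,\zeta-\theta_f\rangle|\le K'b/(7H). \tag{6}$$

Let $\pi=\pi_p$, with state transition operator $P_\pi$. Averaging the identity $f+\gamma PV_f=V_f+\langle\phi,\theta_f\rangle$ over $a\sim\pi$ yields
$$V_f=\gamma P_\pi V_f+c\,\big(r_i(\cdot,\pi)-b(\cdot,p)\big)+\langle\phi(\cdot,p),\zeta-\theta_f\rangle.$$
Since $0\le b(\cdot,p)\le1$, we obtain $\|V_f\|_\infty\le cH+K'/7$. Also $f-cr_i$ does not depend on the action, so $|Q_f-V_f|\le c+2\|V_f\|_\infty$. Therefore
$$K\le4cH+3K'/7.$$

If $c=0$ and $K>0$, the choice $K'=K$ gives a contradiction. So $c=0$ forces $K=0$ and $\zeta=0$, and the system (5) is nonsingular. If $c=1$, the choice $K'=\max(K,7H)$ gives $K\le7H$. The remaining claims follow from (6) and Lemma 4 with $K'=7H$. ∎

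## 4 Algorithm and Main Results

A third player, the $w$-player, weights the $I+1$ rewards. We treat the objective as one more constraint and search over its threshold $\tau_0$.

> **Algorithm 1: Primal-Dual Algorithm with Linear Advantages**
>
> **Input:** two batches of $n$ episodes, $\beta$, $\tau_1,\dots,\tau_I$, and $\epsilon,\delta\in(0,1)$.
>
> **Initialize:** $T=\lceil(336H/\epsilon)^2\log(A+I+1)\rceil$, $\eta=\sqrt{\log(I+2)/T}/10$, and $\alpha$ as in Lemma 3.
>
> For each multiple $\tau_0\in[0,1]$ of $\epsilon/2$, make one *run* of the following steps for $t=1,\dots,T$:
>
> 1. Set $p_t=p_{z,t-1}$ with $z=\sum_{u<t}\zeta_u$, and $\pi_t=\pi_{p_t}$.
> 2. Set probabilities $w_{t,i}\propto\exp(-\eta\sum_{u<t}(\ell_{u,i}-\tau_i))$ for $i=0,\dots,I$.
> 3. For each $i$, solve (5) with $p=p_t$, obtaining $\zeta_{t,i}$ and $f_{t,i}$. Set $\ell_{t,i}=\hat\mu(f_{t,i})-\epsilon_0$.
> 4. Set $\zeta_t=\sum_iw_{t,i}\zeta_{t,i}$.
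>
> Each run yields the mixture $\bar\pi=\mathrm{Unif}(\pi_1,\dots,\pi_T)$ and certificates $\bar\ell_i=\frac1T\sum_t\ell_{t,i}$.
>
> **Return:** among runs with $\bar\ell_i\ge\tau_i-\epsilon$ for all $i\ge1$, the mixture with the largest $\bar\ell_0$. Abstain if there is none or if a system is singular.

The algorithm evaluates $p_t$ only at logged contexts, and $\sigma_B$ is computed by sorting. Its number of real-number operations is polynomial in $d,A,I,H,1/\epsilon$ and the size of the dataset.

**Lemma 6.** On $\mathcal E$, every run satisfies $J_i(\bar\pi)\ge\bar\ell_i$ for all $i$. If $\epsilon_0\le1$, it also satisfies
$$\min_{0\le i\le I}(\bar\ell_i-\tau_i)\ge\min_{0\le i\le I}(J_i(\pi^*)-\tau_i)-2\epsilon_0-2\mu^*(b)-14H\mu^*(b^2)-\epsilon/4 .$$

*Proof.* Put $q_t=\langle\phi,\zeta_t\rangle-b$, so that $p_t(\cdot|x)=\sigma_{B(x)}(\alpha\sum_{u<t}q_u(x,\cdot))$.

*No deviation at inert contexts.* Suppose Lemma 5 applies to all iterations before $t$. Its norm bound gives $p_t\in\Pi$. At an inert $x$ we have $\langle\phi(x,a),\theta_{f_{u,i}}\rangle=0$, so $q_u(x,\cdot)\le0$ for $u<t$. Lemma 3(a) gives $p_t(\cdot|x)=0$. By induction, Lemma 5 applies at every iteration.

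*Certificates.* Equation (2) with $\pi=\pi_t$ gives
$$J_i(\pi_t)-\mu^\beta(f_{t,i})=\mu^{\pi_t}\big(\langle\phi(\cdot,p_t),\theta_{f_{t,i}}-\zeta_{t,i}\rangle+b(\cdot,p_t)\big)\ge0 .$$
Hence $J_i(\pi_t)\ge\ell_{t,i}$, and averaging proves the first claim.

*Regret of the $\pi$-player.* Let $\theta_t=\sum_iw_{t,i}\theta_{f_{t,i}}$. Equation (2) with $\pi=\pi^*$ gives
$$\sum_iw_{t,i}(J_i(\pi^*)-\ell_{t,i})\le2\epsilon_0+\mu^*\big(\langle\phi,\theta_t\rangle-q_t(\cdot,p_t)\big). \tag{7}$$
Where $b\le1$, we have $\langle\phi,\theta_t\rangle\le q_t+2b$ and $|q_t|\le16H$. Where $b>1$, we have $\langle\phi,\theta_t\rangle\le14H\le14Hb^2$. At each $(x,a)$, apply Lemma 3(c) against the point mass at $a$ in the first case and against $0$ in the second. The average of (7) over $t$ is then at most
$$2\epsilon_0+2\mu^*(b)+14H\mu^*(b^2)+64H\sqrt{\log(A+1)/T}.$$

*Regret of the $w$-player.* Since $|\mu^\beta(f_{t,i})|\le7$, we have $|\ell_{t,i}-\tau_i|\le10$. The regret bound with the entropy regularizer gives
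$$\min_i(\bar\ell_i-\tau_i)\ge\frac1T\sum_{t,i}w_{t,i}(\ell_{t,i}-\tau_i)-20\sqrt{\log(I+2)/T}.$$
Combine the last two bounds. By the choice of $T$, the two regret terms sum to at most $\epsilon/4$. ∎

**Theorem 7.** Under Assumption 1, the following hold with probability at least $1-\delta$.

(a) Whatever the coverage, any policy returned by Algorithm 1 satisfies $J_i(\bar\pi)\ge\tau_i-\epsilon$ for $i=1,\dots,I$.

(b) Suppose Assumption 2 holds and, for an absolute constant $c_2$,
$$n\ge c_2\,\bar d\,C\,\iota^3\Big(\frac{H^2}{\epsilon^2}+\frac{H^3}{\epsilon}\Big).$$
Then a policy is returned, and $J_0(\bar\pi)\ge J_0(\pi^*)-\epsilon$.

*Proof.* Work on $\mathcal E$. Part (a) follows from the first claim of Lemma 6.

For (b), Assumption 2 and (4) give
$$\mu^*(b)^2\le\mu^*(b^2)\le225H\kappa^2C/n.$$
The sample size therefore ensures $2\epsilon_0+2\mu^*(b)+14H\mu^*(b^2)\le\epsilon/4$. Consider the run with the largest $\tau_0\le J_0(\pi^*)$. By Lemma 6, it has $\bar\ell_i\ge\tau_i-\epsilon/2$ for all $i$. So it passes the final test and has $\bar\ell_0\ge J_0(\pi^*)-\epsilon$. The returned run has at least as large a certificate. ∎

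**Exact feasibility.** Suppose a second policy satisfies Assumption 2 and meets every constraint with a known margin $\Delta\in(0,1]$. Mix it with $\pi^*$, giving it weight $\epsilon$. The mixture satisfies Assumption 2 and meets the thresholds $\tau_i+\epsilon\Delta$. Theorem 7, with these thresholds and accuracy $\epsilon\Delta$, then gives an exactly feasible policy with $J_0\ge J_0(\pi^*)-2\epsilon$.

### 4.1 Result on Mean Feature Coverage

Hong and Tewari [1] ask whether it suffices to bound the $\Lambda^\dagger$-norm of the target policy's *mean* feature. For unconstrained linear MDPs, see [3]. A condition of this kind is also enough under linear advantages. For $G\subseteq\mathcal X$, let $\lambda_G=\mu^*(\phi\,1_G)$. Say that $G$ is *covered in mean* if $\lambda_G\in\mathrm{Col}(\Lambda)$ and $\|\lambda_G\|^2_{\Lambda^\dagger}\le C$. By Jensen's inequality, this is weaker than Assumption 2.

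**Theorem 8.** Under Assumption 1, a policy with $J_0\ge J_0(\pi^*)-\epsilon$ and $J_i\ge\tau_i-\epsilon$ for all $i\geq 1$ can be found with probability at least $1-\delta$ in each of the following cases.

(a) Every function of the context is a linear signal, as in both models of Section 2.1, and $\mathcal X$ is covered in mean. Then $\widetilde{\mathcal O}(C\bar ddH^4/\epsilon^2)$ episodes and polynomially many $d$-dimensional convex programs suffice.

(b) The set $G^*$ of non-inert contexts is covered in mean. Then $\widetilde{\mathcal O}(C\bar dd^4H^4/\epsilon^2)$ episodes suffice, with running time exponential in $d$.

The proof is in Appendix B.

## 5 Lower Bounds

**Theorem 9.** There is an absolute $c>0$ with the following property. Let $m\ge1$, $\gamma\ge3/4$, $C\ge40m$ and $\epsilon\le c/H$. There is a family of instances with $d=2m+2$, $A=6$ and $I=2^m+1$ that share $\varphi,\beta,\tau$ and satisfy Assumptions 1 and 2. Any learner that meets all constraints within $\epsilon$, with probability at least $3/4$ on each instance, needs at least
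$$c\,dCH^2/\epsilon^2$$
episodes. This holds even if its output policy may depend on the observed history.

Here $\bar d=\Theta(d)$, so in this range Theorem 7 is optimal up to logarithms in $d,C,H,\epsilon$ simultaneously. The case $m=1$ shows that the dependence on $C,H,\epsilon$ is already optimal with three constraints.

**Proposition 10.** Suppose either that $\beta$ is unknown, or that episodes are replaced by independent transitions drawn from $\mu^\beta$. For every sample size and learner, there is a fully observed instance on which the learner is at least $1/16$-suboptimal with probability at least $1/3$. The instance satisfies Assumptions 1 and 2 with $d=1$, $I=0$, $\gamma=1/2$ and $C=3$.

Both proofs are in Appendix C.

## 6 Conclusion

With logged episodes and a known behavior policy, a linear model of the differences between actions is enough for efficient offline constrained RL under partial coverage. The resulting rate is minimax optimal at small $\epsilon$. Three questions remain open: approximate linearity, which Lemma 1 does not cover; the necessity of the $H^3/\epsilon$ term; and polynomial running time in Theorem 8(b).

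## Appendix A: Concentration Inequalities

We prove Lemma 4 using two known bounds.

- A sum of $m$ vector martingale differences of norm at most one has norm above $u$ with probability at most $2e^{-u^2/(2m)}$ [19].
- Consider independent centered symmetric $d\times d$ matrices of norm at most $B$, whose second moments sum to a matrix of norm at most $v$. Their sum has norm above $u$ with probability at most $2d\exp(-u^2/(2v+2Bu/3))$ [20].

We also use $\Pr(N>L)\le e^{-\iota}$ and $\mathbb EN^4\le24H^4$.

**Gram matrix.** Conditioning on $N$ shows that the event $\mathcal B_0=\{\|Z\|^2>2L\iota\}$ has probability at most $3e^{-\iota}$. Since $\|Z\|\le N$, Cauchy–Schwarz gives $n\|\mathbb E[ZZ^\top;\mathcal B_0]\|\le1$ for large $c_0$.

Set the matrices $M^{-1/2}Z_kZ_k^\top M^{-1/2}$ to zero on $\mathcal B_0$. They are then positive semidefinite with norm at most $1/(40\iota)$, and their means sum to at most the identity. Apply the matrix bound with $B=v=1/(40\iota)$ and $u=1/4$. Except with probability $(4n+2d)e^{-\iota}\le\delta/4$, all lengths are at most $L$ and
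$$\|M^{-1/2}\widehat MM^{-1/2}-\mathrm{Id}\|\le1/4+1/\rho\le1/2 .$$

**Residuals.** Fix a linear $f$ with $\|Q_f\|_\infty\le1$. Let $\xi$ be either $F(f)-\langle Z,\theta_f\rangle$ or $F(f)-\mathbb EF(f)$. Regard the trajectory as continuing after time $N$. Both $F(f)-\langle Z,\theta_f\rangle$ and $F(f)$ have the form
$$\sum_{t<N}\big(Y_t-\gamma\mathbb E[Y_{t+1}|s_t,a_t]\big),$$
with $Y_t=V_f(s_t)$ and $Y_t=Q_f(s_t,a_t)$ respectively. This sum equals
$$Y_0-Y_N+\frac1H\sum_{t=1}^NY_t+\gamma\sum_{t<N}\big(Y_{t+1}-\mathbb E[Y_{t+1}|s_t,a_t]\big).$$

Since $|\mathbb EF(f)|\le1$, we have $|\xi|\le3N$. When $N\le L$, $\xi$ differs from the martingale term by at most $3+L/H\le2\sqrt{L\iota}$. The martingale increments lie in intervals of length at most two. With $R=8\sqrt{L\iota}$, Azuma's inequality gives
$$\Pr(|\xi|>jR,\ N\le L)\le2e^{-8j^2\iota}\qquad(j\ge1).$$
Let $\mathcal B=\{N>L\}\cup\{|\xi|>R\}$. For large $c_0$, Cauchy–Schwarz and summation over $j$ give, respectively,
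$$n\,\mathbb E[\xi^2;\mathcal B]\le1,\qquad n\,\mathbb E\big[e^{\xi^2/(2R^2)};\,|\xi|>R,\ N\le L\big]\le1. \tag{8}$$

**One direction.** Let $y$ be a function of the episode with $\mathbb E[y\xi]=0$ and $n\mathbb Ey^2\le1$. For $\lambda>0$, set
$$W=\exp(\lambda y\xi-\lambda^2R^2y^2/2)\,1\{N\le L\}.$$
As in [21], we use $e^{u-u^2/2}\le1+u+u^2/2$ for all real $u$. Outside $\mathcal B$, it gives $W\le1+\lambda y\xi+\lambda^2R^2y^2/2$. Everywhere, $W\le e^{\xi^2/(2R^2)}$. By (8), $|\mathbb E[y\xi;\mathcal B]|\le1/n$, and so
$$\mathbb EW\le1+(\lambda+\lambda^2R^2/2+1)/n.$$
Take $\Gamma\ge1$ and $\lambda=\sqrt\Gamma/R$, and apply Markov's inequality to $\prod_kW_k$. Except with probability $e^{-\Gamma}$,
$$\max_kN_k\le L\ \text{ and }\ \sum_ky_k^2\le2\quad\Longrightarrow\quad\sum_ky_k\xi_k\le5R\sqrt\Gamma. \tag{9}$$

For the first residual, take $y=\langle v,Z\rangle$ with $\|v\|_M=1$. Lemma 2 and the Gram bound verify the conditions. For the second, take $y=\pm n^{-1/2}$.

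**Covering.** For fixed $i$ and $m$, Lemma 3(b) shows that (3) is $\mathcal O(D_\pi)$-Lipschitz in $(c,\zeta,z)$ in the supremum norm. Hence $\mathcal F$ contains a net of radius $1/(3\sqrt nLH)$ and log-size $\mathcal O(\bar d\iota)$. Also take a $\frac12$-net, of size at most $5^d$, of the vectors $v$. For some $\Gamma=\mathcal O(\bar d\iota)$, (9) holds on both nets except with probability $\delta/4$.

Replacing $f$ by its nearest net point changes $Q_f$ by at most $1/(3\sqrt nL)$. It therefore changes each $\xi_k$ by at most $n^{-1/2}$, and the sum in (9) by at most $\sqrt2$. Thus, uniformly on $\mathcal F$, both
$$H\sqrt n\,|\hat\mu(f)-\mu^\beta(f)|\quad\text{and}\quad\Big\|\sum_kZ_k\big(F_k(f)-\langle Z_k,\theta_f\rangle\big)\Big\|_{M^{-1}}$$
are at most $10R\sqrt\Gamma+3$.

Finally, $\widehat M(\hat\theta(f)-\theta_f)$ equals the last sum minus $\rho\theta_f$, and $\|\theta_f\|\le2\sqrt d$ by (1). Hence
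$$\|\hat\theta(f)-\theta_f\|_M\le2\big(10R\sqrt\Gamma+3+2\sqrt{\rho d}\big)\le\kappa.\qquad∎$$

## Appendix B: Details for Mean Feature Coverage

We prove Theorem 8. For $G\subseteq\mathcal X$, use the penalty $b_G$ that equals $0$ on $G$ and $\infty$ elsewhere. Put $K=2\sqrt dH^2$ and $\epsilon_0=\kappa K/(H\sqrt n)$. In Algorithm 1, replace (5) by the convex program
$$\min_\zeta\ \hat\mu(f_{i,p,\zeta})\quad\text{subject to}\quad\|\zeta\|\le\sqrt dH,\quad\|\zeta-\hat\theta(f_{i,p,\zeta})\|_{\widehat M}\le2\kappa K. \tag{10}$$
Multiply $T$ by $d$ and divide both step sizes by $d$. Whenever $\|\zeta\|\le\sqrt dH$ and $f=f_{i,p,\zeta}$ is linear, we have $f/K\in\mathcal F$. Work on the event of Lemma 4.

**Certificates are valid for every $G$.** Take $\pi=\pi_p$ and $\zeta=\theta_i^\pi$. By (1), $\|\zeta\|\le\sqrt dH$. Since
$$V_i^\pi=Q_i^\pi(\cdot,\beta)+\langle\phi(\cdot,p),\zeta\rangle,$$
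the function $V_i^\pi$ solves the Bellman equation of $\beta$ for $f=f_{i,p,\zeta}$. Therefore $f$ is linear, $\theta_f=\zeta$ and $\mu^\beta(f)=J_i(\pi)$. This $\zeta$ is feasible in (10), so $\ell_{t,i}\le J_i(\pi_t)$.

**Certificates are large for the right $G$.** Take $G=\mathcal X$ in case (a) and $G=G^*$ in case (b). Every $f_{t,i}$ is then linear, and $\langle\phi,\theta_t\rangle=0$ off $G$. In case (b), both facts follow from Lemma 1. The expectation in (7) equals
$$\langle\lambda_G,\theta_t-\zeta_t\rangle+\mu^*\big(1_G\langle\phi-\phi(\cdot,p_t),\zeta_t\rangle\big).$$
Since $\|\theta_t-\zeta_t\|_M\le4\kappa K$, the first term is at most $4\kappa K\sqrt{C/(nH)}$. The second is the regret term of the $\pi$-player.

For $\epsilon_0\le1$, the gains of the $\pi$-player are bounded by $\sqrt dH$, and $|\ell_{t,i}-\tau_i|\le5\sqrt dH$. With $\eta$ further divided by $H$, the regret bound of Section 3.2 makes the two average regrets sum to at most $\epsilon/4$. The proof of Theorem 7 now applies once $n$ exceeds a large constant times $C\bar ddH^4\iota^3/\epsilon^2$. This proves (a).

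**Finding $G^*$ on the data.** Draw $n+d$ episodes. With probability at least $1-\delta/4$, all have length at most $L_0=\lceil H\log(4(n+d)/\delta)\rceil$.

Enumerate all lists of at most $d$ positions (episode, time below $L_0$). There are at most $E=((n+d)L_0+1)^d$ lists. For each list, let $W$ be the span of the features of all actions at the listed contexts, ignoring positions that do not occur. Set
$$G=\{x:\phi(x,a)\notin W\text{ for some }a\}.$$
Make the runs for this $G$ on the first $n$ unlisted episodes, which are independent of $G$. Apply the final selection rule to all runs together.

For each list, invoke Lemma 4 for both $b_G$ and $b_{G^*}$, with $\delta/(2E)$ in place of $\delta$. This multiplies $\iota$ by $\widetilde{\mathcal O}(d)$ and makes all certificates valid simultaneously.

For some list, $W\subseteq U^\perp$ is exactly the span of the features of the logged inert contexts. For that list, $G$ and $G^*$ agree on every logged context. Its computations and certificates therefore coincide with those for $G^*$. This proves (b). ∎

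## Appendix C: Details for the Lower Bounds

### C.1 Proof of Theorem 9

**Instances.** Put $h=1/H$ and $\Delta=2000\epsilon$, and take $c$ small enough that $\Delta\le1/2$. Instances are indexed by $\omega\in\{\pm1\}^m$, and $\omega=0$ serves as a reference. Actions are pairs $(a,k)\in\{-1,0,1\}\times\{\pm1\}$. Let $v(a)=(1+a)/2$. The state contains a pair $(j,u)\in\{1,\dots,m\}\times\{\pm1\}$, initially uniform.

- *Phase 1* has a single context. After each step, with probability $h$, the pair is redrawn with $j$ uniform and $u$ of mean $\Delta\omega_ja$. Then, independently with probability $h$, the process enters phase 2 with a uniform $y\in\{\pm1\}$.
- *Phase 2* lasts forever, with $(j,u)$ frozen. The context is $(j,y)$, and the next $y$ has mean $\gamma v(a)y+hu$.

The behavior policy draws $k$ uniformly and independently of $a$. In phase 1 it plays $a=1$ and $a=-1$ with probability $1/C$ each. In phase 2 it draws $a$ uniformly from $\{-1,0\}$.

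Set $r_0=0$. One constraint has reward $v(a)$ and threshold $1$. Each $S\in\{\pm1\}^m$ gives another constraint with threshold $\frac12$. Its reward is $\frac12$ in phase 1 and $\frac12+S_j(y-\Delta k)/4$ in phase 2. Define
$$G_j=\mu^\pi\big(1\{\text{phase 2, index }j\}\,(y-\Delta k)\big).$$
Meeting the constraints within $\epsilon$ implies
$$\sum_j|G_j|\le4\epsilon,\qquad\mu^\pi(a\ne1)\le2\epsilon. \tag{11}$$

**The assumptions hold.** In a basis $e_0,e_1,e_j',e_j''$, take the centered features to be $ae_0$ in phase 1 and
$$(v(a)-\tfrac14)(e_1+ye_j')+ke_j''$$
in phase 2. Changing coordinates to satisfy (1) affects neither assumption.

In phase 1, the kernel and rewards are affine in $a$ with state-independent slopes. In phase 2, for each $j$, Bellman operators of context policies preserve the form $V_1(y)+V_2(u)$. Assumption 1 follows.

Under $\beta$, $y$ has mean zero given $j$, so $\Lambda$ is diagonal. The occupancy of each phase and index is the same for all context policies. A context policy that always plays $a=1$ therefore has coverage $C/2+9+10m\le C$. We exhibit a feasible one below.

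**A feasible policy reveals $\omega$.** Let $N_1$ be the length of phase 1, and let $\bar a=\sum_{t<N_1}h\gamma^{N_1-1-t}a_t$. Given the observed history of phase 1, the pair $(j,u)$ at entry has law $(1+\Delta\omega_j\bar au)/(2m)$.

Run any observation-based policy for one episode. Let $Y$ be the sum of $y_t-\Delta k_t$ over its phase 2 steps, and let $1_j$ indicate reaching phase 2 with index $j$. Then
$$G_j=B_j+\Delta\omega_jD_j,\qquad B_j=h\,\mathbb E_0[1_jY],\qquad D_j=h\,\mathbb E_0[1_j\bar auY],$$
where $\mathbb E_0$ refers to $\omega=0$. The numbers $B_j$ and $D_j$ depend only on the policy.

If $a\equiv1$, then $\bar a=1-\gamma^{N_1}$, and $\mathbb E[uy]=1-\gamma^t$ after $t$ steps of phase 2. Dropping the $k$ terms from $Y$ then gives $B_j=0$ and $D_j=D_0/m$, where
$$D_0=h\,\mathbb E[\gamma^{N_1}(1-\gamma^{N_1})]\sum_{t\ge0}\gamma^t(1-\gamma^t)=\frac{\gamma^2}{(1+\gamma)^2(1+\gamma+\gamma^2)}\ge\frac1{24}.$$
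Phase 2 has occupancy $\gamma/(1+\gamma)$. So playing $a\equiv1$ and drawing $k$ with mean $\omega_jD_0(1+\gamma)/\gamma\in[-1,1]$ makes every $G_j$ zero. This is the feasible policy $\pi^*$.

Now suppose a policy satisfies (11). It ever plays $a\neq1$ in an episode with probability at most $2H\epsilon$. Under $\omega=0$ this probability is at most $4H\epsilon$, because the likelihood ratio is at least $1/2$. Couple the policy with one that plays $a\equiv1$, and use $\mathbb EN^2\le2H^2$:
$$\sum_j|D_j-D_0/m|\le\Delta+2h\,\mathbb E_0[N;\text{ some }a_t\ne1]\le\Delta+6\sqrt{H\epsilon}.$$
Let $\hat\omega_j=-\mathrm{sign}(B_j)$, breaking ties arbitrarily. If $\hat\omega_j\ne\omega_j$, then $|G_j|\ge\Delta D_j$. For small $c$, the fraction of wrong signs is therefore at most
$$24\big(4\epsilon/\Delta+\Delta+6\sqrt{H\epsilon}\big)\le1/10.$$
A successful learner thus estimates $\omega$ with expected error fraction at most $1/4+1/10<2/5$.

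**Each episode carries little information.** Fix $j$, and let $P_\pm$ be the law under $\beta$ of the phase 2 part of an episode, given $u=\pm1$. At each transition, the two means of $y$ differ by $2h$ and have absolute value at most $5/8$. Each transition contributes at most $4h^2/(1-25/64)\le7h^2$ to the divergence, so $\mathrm{KL}(P_+\|P_-)\le7h$.

Flipping $\omega_j$ changes the data only when phase 2 is reached with index $j$. Given phase 1, it exchanges two mixtures of $P_+$ and $P_-$ in which $u$ has mean $\pm\Delta\bar a$. Each mixture is at least $(P_++P_-)/4$. Their $\chi^2$ divergence is thus at most
$$4\Delta^2\bar a^2\sum\frac{(P_+-P_-)^2}{P_++P_-}\le8\Delta^2\bar a^2\sum\big(\sqrt{P_+}-\sqrt{P_-}\big)^2\le56\Delta^2\bar a^2h.$$
Under $\beta$ we have $\mathbb E\bar a^2\le2h/C$. Hence the KL divergence per episode is at most $112\Delta^2h^2/(mC)$.

If $n\le mCH^2/(1400\Delta^2)$, Pinsker's inequality bounds the total variation distance between neighboring instances by $1/5$. For uniform $\omega$, every estimator then gets each sign wrong with probability at least $2/5$. This contradicts the previous step. Since $d\le4m$, the theorem follows. ∎

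### C.2 Proof of Proposition 10

The two constructions follow ideas of [22] and [23], respectively. Both have actions $\pm1$, a uniform unknown sign $\omega$, and $K$ states $x$ with uniformly random balanced labels $v(x)\in\{\pm1\}$. Two further absorbing states pay $1$ and $0$.

**Unknown behavior policy.** Start at a uniform $x$, with feature $\varphi=a$. Move to the paying state with probability $\frac12+\frac{\omega a}8+\frac{v(x)}4$, and otherwise to the other absorbing state. Let $\beta(a|x)=\frac12-\frac{\omega av(x)}4$. Averaged over the label, the action and outcome are independent and uniform under either sign.

**Independent transitions.** From a single initial state with feature $\varphi=a$, move to a uniform $x$ with $v(x)=\omega a$. From $x$, move to the paying state if $v(x)=1$, and otherwise to the other absorbing state. The behavior policy is uniform. Averaged over the labels, a single transition has the same law under either sign.

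At all other states, the feature is zero and $\beta$ is uniform. Both assumptions hold with $C\le3$. For fixed $n$ and $K\to\infty$, the probability that some $x$ appears in two samples tends to zero, and the labels of distinct sampled states become independent. So the total variation distance between the data laws for $\omega=\pm1$ tends to zero.

The suboptimalities of any policy under the two signs do not depend on the labels. They sum to $1/8$ in the first construction and to $1/4$ in the second. For large $K$, the learner is therefore at least $1/16$-suboptimal with probability at least $1/3$, averaged over signs and labels, and hence on some instance. ∎
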